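# Ledger-SL: The Price of Selecting by Validation Loss, and an Optimal Replacement, under Malicious Clients

Claude

*Autonomous unpublished manuscript*

**Abstract**—A natural defense in distributed learning lets several clusters of clients train and keeps the model with the lowest validation loss. Pigeon-SL applies it to split learning, on the premise that an attacker who lowers the loss does no harm. We show that this premise is false and determine its cost. Let each cluster hold $m$ samples, and let one cluster per round be corrupted. Even with exact validation and arbitrary training inside the clusters, the best excess risk after $T$ rounds on smooth convex problems is $\Theta((mT)^{-1/3})$, against $\Theta((mT)^{-1/2})$ without attack. Strongly convex problems lose a factor of the condition number, and for non-smooth problems the worst-case error does not decrease with $T$.

We then propose *Ledger-SL*, which selects the cluster that keeps a running sum of gradient errors smallest. It needs one clean cluster per round, whose identity may change every round, and a hidden validation set whose size does not grow with the model dimension. It recovers the optimal attack-free rates for convex, strongly convex, and non-smooth non-convex learning. For Lipschitz convex losses, its error is minimax optimal among all protocols, jointly in the number of rounds, the number of clusters, and the validation size.

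## I. Introduction

Distributed learning is useful because many small datasets can do the work of one large dataset. Split learning (SL) [2] pursues this by passing a model from client to client, with an access point (AP) running the upper layers. Since the model passes through every client, one malicious client can undo the work of all its predecessors.

Pigeon-SL [1] responds with selection. To tolerate $N$ malicious clients, it forms $N+1$ clusters, so that one of them is clean. All clusters train from a common model, and the result with the lowest validation loss is kept. A corrupted cluster can therefore win only by matching the clean one. For smooth losses, this suffices to make the gradient small [1, Theorem 1].

A small gradient does not tell us whether the data of successive rounds add up. We study that question: with $m$ honest samples in each of $T$ rounds, can selection reach the accuracy of $mT$ pooled samples?

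We prove that selection by loss cannot. An honest update may carry useful information while barely lowering the loss. An attacker can beat it with a slightly better model that carries almost no information for later rounds. Every round then looks successful, but the convergence exponent deteriorates.

We also prove that a different selection rule repairs this. The AP keeps a *ledger*, which is a running sum of the differences between the selected gradients and the validation gradients. It picks the cluster that leaves the ledger smallest. The selected errors then cancel as independent noise would, even when the attacker wins most rounds.

### A. Related Work

*1) Validation-Based Defenses:* Zeno [4], FLTrust [5], ByGARS [6], and Bant [7] score updates with trusted data and can tolerate a malicious majority. Bant also lets the attackers change between rounds. The guarantees of these methods, like that of [1], assume a smooth loss. To our knowledge, no earlier method attains the accelerated convex rate or the non-smooth rates against a malicious majority that changes every round.

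*2) Defenses That Use History:* The closest precursor of the ledger is due to Alistarh, Allen-Zhu, and Li [8]. For each worker, they track the sum of its gradients and the sum of their inner products with the iterates. They obtain near-optimal convex rates when a fixed majority is honest. Worker momentum [9] also relies on fixed identities, and [10] permits a limited number of identity changes. We use the two statistics of [8], but keep one copy for the sequence of winners and balance it against validation gradients.

*3) Helpful Adversaries:* Semirandom models show that apparently helpful changes can make a problem harder [11], [12]. In [13], the adversary adds correctly labeled data. Monotone evolvability [14] studies learning by steps that never decrease performance. Our adversary replaces the model by a better one, and we know of no earlier tight rates for that setting.

*4) Borrowed Tools:* Greedy control of a running vector sum underlies approachability [15], herding [16], and gradient balancing [17]. We handle validation reuse by counting transcripts, as in [18], [19]. The optimizers are those of [20]–[22]. Theorem 2 uses standard descent calculations [23], [24], and Theorem 4 uses the decoy idea of list-decodable learning [25].

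### B. Contributions, Organization and Notations

*1) Summarized Contributions:*

- We prove lower bounds for every protocol that passes on only the lowest-loss model, with matching upper bounds for smooth losses (Theorems 1 and 2).
- We give a selection rule that controls the accumulated gradient error for an arbitrary optimizer (Lemma 1) and recovers the attack-free rates (Theorem 3).
- We prove that this rule is minimax optimal for Lipschitz convex losses, including its use of validation data (Theorem 4).

*2) Organization:* Section II gives the model and Section III presents Ledger-SL. Section IV states the results, Section V compares the two rules, and Section VI concludes. The proofs are in the appendices.

*3) Notations:* We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\Pi_D$ is the projection onto the ball of radius $D$ about the origin. For a non-smooth function, $\nabla$ denotes a fixed measurable choice of subgradient. The Goldstein stationarity measure $\|\nabla L(\theta)\|_\delta$ is the distance from $0$ to the convex hull of $\{\nabla L(\theta'):\|\theta'-\theta\|\le\delta\}$.

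## II. System Model

The goal is to minimize $L(\theta)=\mathbb E_{s\sim p}\,\ell(s;\theta)$ over $\theta\in\mathbb R^d$, starting from $0$. Let $L^*=\inf L$ and $\Delta=L(0)-L^*$. We write $\theta^*$ for a minimizer when one exists.

In each of $T$ rounds, the clients form $R\ge2$ clusters. A *clean* cluster follows the protocol. A *corrupted* cluster returns an arbitrary output, as the analysis in [1] allows. The adversary knows $p$ and the protocol, and it sees the clean outputs before choosing its own. It does not see future random draws. It may corrupt different clusters in every round, provided that one remains clean. With $N$ malicious clients, $R=N+1$ ensures this.

Our first results concern the following class of protocols.

**Definition 1 (Loss-gated protocol).** Each cluster holds $m$ i.i.d. samples from $p$. Samples are assigned to clusters in advance or at random, and they may be reused across clusters and rounds. Starting from $\theta^1=0$, round $t$ proceeds as follows.

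1. Each clean cluster proposes a model. The proposal is an arbitrary function of its samples, the earlier winners $\theta^1,\dots,\theta^t$, the public notes, and random coins.
2. The AP announces as $\theta^{t+1}$ a proposal with the smallest population loss $L$. It may include $\theta^t$ among the candidates.
3. The AP may publish notes computed from anything, including $p$. The complete record of notes takes at most $2^J$ values, where $J$ is arbitrary but does not depend on $d$.

The output $\hat\theta$ is formed like one further clean proposal.

Pigeon-SL with an ideal validation set is loss-gated. The definition also allows unlimited computation inside a cluster, averaging or extrapolation of earlier winners, and a prescribed number of additional finite-precision validation queries.

## III. Ledger-Based SL

### A. Illustrative Example

Consider two clusters, a clean one run by Alice and a corrupted one run by Bob.

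*1) Selection by Loss:* Suppose that the model consists of many blocks, each with a hidden target direction. Alice's data give a faint hint about every block. The loss curves sharply near the origin, so these hints justify only a tiny step and lower the loss only slightly. Accumulated over many rounds, they would solve all blocks together.

Bob solves one new block exactly and leaves the remaining blocks at zero. His loss is lower, so Alice's hints are discarded. The next round starts with no information about the remaining blocks, and training advances by one block per round.

*2) Selection by Ledger:* Suppose that the true scalar gradient is $0.1$. Alice reports $1.1$ or $-0.9$ with equal probability, and Bob reports $0$. Bob is always closer to the truth, but following him never moves the model.

Now let the AP sum the errors of the reports it selects. After five wins by Bob, the sum is $-0.5$. A sixth win would make it $-0.6$, whereas Alice's report $1.1$ would make it $0.5$. The AP therefore takes that report when it arrives, and Bob's bias cannot keep accumulating.

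### B. Learning Process in Ledger-SL

The AP holds a hidden validation set $\mathcal D_o$ of $D_o$ samples. The rounds are divided in advance into consecutive *windows*.

In round $t$, an optimizer supplies a query model $\theta^t$ and a linear map $A_t$ from $\mathbb R^d$ to a Euclidean space, which is fixed within each window. Both depend only on the previously selected reports and the optimizer's coins. A clean cluster reports a stochastic gradient at $\theta^t$. Its clients can compute this by the usual passes across the cut layer, each adding its gradient to a running sum.

**Algorithm 1: Ledger-SL**

For $t=1,\dots,T$:

1. If a window begins, set $\hat S\leftarrow0$.
2. Obtain $\theta^t$ and $A_t$ from the optimizer, and collect the reports $v_1^t,\dots,v_R^t$.
3. Compute $\hat g^t=D_o^{-1}\sum_{s\in\mathcal D_o}\nabla\ell(s;\theta^t)$.
4. Select $\hat r\in\arg\min_{r\in[R]}\|\hat S+A_t(v_r^t-\hat g^t)\|$ and set $v^t=v_{\hat r}^t$.
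5. Set $\hat S\leftarrow\hat S+A_t(v^t-\hat g^t)$.
6. Give $v^t$ to the optimizer as if it were an honest stochastic gradient.

The validation gradient is used only for selection and is never added to the model. Its error may therefore have a very large norm.

### C. Choosing the Optimizer and the Ledger

Number the rounds of a window $1,\dots,\tau$. Both optimizers below maintain a vector $w^t$ with $w^1=0$ and
$$w^{t+1}=\Pi_D(w^t-\lambda\alpha_tv^t),\tag{1}$$
where $\lambda$ is a learning rate and $\alpha_t>0$ is a weight. We use
$$A_te=\alpha_t\Big(e,\ \frac{\langle e,w^t\rangle}{D},\ \iota_te\Big)\in\mathbb R^d\times\mathbb R\times(\mathbb R^d)^\tau,\tag{2}$$
where $\iota_t$ places $e$ in the $t$-th of $\tau$ slots. Thus $\|A_t\|\le\sqrt3\,\alpha_t$.

For convex losses we use the accelerated method of [20]. With $\alpha_t=t$, $\Lambda_t=t(t+1)/2$, and $\bar\theta^0=0$, it sets
$$\theta^t=\frac{\Lambda_{t-1}\bar\theta^{t-1}+tw^t}{\Lambda_t},\qquad \bar\theta^t=\frac{\Lambda_{t-1}\bar\theta^{t-1}+tw^{t+1}}{\Lambda_t},\tag{3}$$
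and outputs $\bar\theta^\tau$.

For non-convex losses we use the method of [22]. With $\alpha_t=1$ and fresh uniform variables $U_t\in[0,1]$, it sets
$$\theta^t=x^{t-1}+U_tw^t,\qquad x^t=x^{t-1}+w^t.\tag{4}$$
The point $x$ starts at $0$ and carries over between windows. The output is the starting point of a uniformly random window.

**Remark 1 (Complexity Analysis).** The last component of (2) need not be stored, because its effect on the selection is to add $\alpha_t^2\|v_r^t-\hat g^t\|^2$ to the squared score. The ledger is then one vector and one scalar. Each round costs one validation gradient and $O(Rd)$ further operations.

Ledger-SL asks more of the AP than Pigeon-SL does. The AP must see the client-side updates, as the aggregation server in SplitFed [3] does, and it must keep $\mathcal D_o$ hidden.

## IV. Convergence Analysis

We use the following assumptions.

**(A1)** In each round, some cluster $r_t$ is clean, and $r_t$ is determined before its report is drawn. Conditionally on the past, $\theta^t$, $A_t$, $r_t$, and $\mathcal D_o$,
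$$\mathbb E\,v_{r_t}^t=\nabla L(\theta^t),\qquad \mathbb E\|v_{r_t}^t-\nabla L(\theta^t)\|^2\le\nu^2.$$
For $m$ fresh samples with gradient variance $\sigma^2$, we have $\nu^2=\sigma^2/m$.

**(A2)** The validation samples are i.i.d. from $p$. For all $\theta,y\in\mathbb R^d$,
$$\mathbb E\exp\langle\nabla\ell(s;\theta)-\nabla L(\theta),y\rangle\le\exp(\sigma_o^2\|y\|^2/2).$$
This bounds the noise in each single direction. For isotropic Gaussian noise of total variance $\sigma^2$, we have $\sigma_o^2=\sigma^2/d$.

**(A3)** The set $\mathcal D_o$ is independent of all other randomness. The clients, the adversary, and the optimizer learn about it only through the selected indices.

**(A4)** $L$ is convex, and for all $\theta,\theta'$,
$$L(\theta')\le L(\theta)+\langle\nabla L(\theta),\theta'-\theta\rangle+\tfrac\kappa2\|\theta'-\theta\|^2+G\|\theta'-\theta\|.$$
A $\kappa$-smooth convex loss satisfies this with $G=0$. A $(G/2)$-Lipschitz convex loss satisfies it with $\kappa=0$.

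### A. The Price of Selection by Loss

We say that $L$ has *radius at most $D$* if every $\theta$ with $L(\theta)\le L(0)$ satisfies $\|\theta-\theta^*\|\le D$.

**Theorem 1.** *Fix $m,T,R,J$, a noise level $\sigma>0$, and any loss-gated protocol. In each case below, there are a problem and an attack for which the stated bound holds with probability at least $0.9$. The problem has convex sample losses and gradient variance $\sigma^2$, and the attack corrupts one cluster per round.*

*(a) For any $\kappa,D>0$, the loss $L$ is $\kappa$-smooth with radius at most $D$, and*
$$L(\hat\theta)-L^*\ge2^{-8}\min\Big\{\Big(\frac{\kappa\sigma^2D^4}{mT}\Big)^{1/3},\ \frac{\sigma D}{\sqrt m},\ \kappa D^2\Big\}.$$

*(b) For any $\kappa\ge2\mu>0$, the loss $L$ is $\kappa$-smooth and $\mu$-strongly convex, and*
$$L(\hat\theta)-L^*\ge2^{-14}\,\frac{\sigma^2}{\mu m}\min\Big\{1,\frac{\kappa}{\mu T}\Big\}.$$

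*(c) For any $D>0$, the loss $L$ is $(\sigma/\sqrt m)$-Lipschitz with $\|\theta^*\|\le D$, and*
$$L(\hat\theta)-L^*\ge2^{-8}\frac{\sigma D}{\sqrt m},\qquad\|\nabla L(\hat\theta)\|_{D/60}\ge2^{-8}\frac{\sigma}{\sqrt m}.$$

*With the other parameters fixed, a dimension polynomial in $T$, $J$, and $\ln R$ suffices.*

*Proof:* See Appendix B. ∎

The simplest loss-gated protocol attains the smooth bounds.

**Theorem 2.** *Let $L$ be $\kappa$-smooth and assume (A1). Let clean clusters propose $\theta^t-\lambda_tv_r^t$, and let the AP keep the lowest-loss model among the proposals and $\theta^t$. For suitable learning rates, the following hold.*

*(a) If $L$ is convex with radius at most $D$, then*
$$\mathbb EL(\theta^{T+1})-L^*\le4\max\Big\{\Big(\frac{\kappa\nu^2D^4}{T}\Big)^{1/3},\ \frac{\kappa D^2}{T}\Big\}.$$

*(b) If $L$ is $\mu$-strongly convex, then*
$$\mathbb EL(\theta^{T+1})-L^*\le\frac{2\kappa\nu^2}{\mu^2T}+\Big(\frac{2\kappa}{\mu T}\Big)^2\Delta.$$

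*Proof:* See Appendix C. ∎

**Remark 2 (Interpretation and Scope).** With $\nu^2=\sigma^2/m$, parts (a) of the two theorems agree up to constants when $T\ge\max\{\kappa D/\nu,\ \nu^2/(\kappa D)^2\}$. Parts (b) agree for large $T$. Thus $T$ loss-gated rounds are worth only about $T\mu/\kappa$ attack-free rounds. Theorem 1(c) shows that the stationarity guarantee of [1] has no dimension-free analogue for non-smooth losses.

The attack also defeats Pigeon-SL+, since the extra training goes to the corrupted winner, which returns its model unchanged. With $k$ corrupted clusters, it defeats keeping or averaging the $k$ best models. Theorem 1 makes no claim about defenses that penalize the step length or merge all reports.

### B. Convergence of Ledger-SL

Let $e^t=v^t-\nabla L(\theta^t)$ be the error of the selected report. Within a window, define the *true ledger* $S_t=\sum_{i\le t}A_ie^i$, with $S_0=0$. The validation set enters our bounds only through
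$$\zeta=\sigma_o\sqrt{\frac{12\,T\ln R}{D_o}}.$$

**Lemma 1.** *Assume (A1)–(A3). For any optimizer and any window of $\tau$ rounds in which $\|A_t\|\le\Gamma$ for a constant $\Gamma$, Algorithm 1 satisfies*
$$\big(\mathbb E\|S_\tau\|^2\big)^{1/2}\le\Gamma\big(\nu\sqrt\tau+4\zeta\tau\big).$$

*Proof:* See Appendix D. ∎

The first term is the bound that would hold if every selected report were honest. The lemma places no assumption on the shape of $L$, and it yields the following rates.

**Theorem 3.** *Assume (A1)–(A3). With suitable windows and learning rates, Ledger-SL has the following guarantees.*

*(a) Under (A4), if $\|\theta^*\|\le D$, then*
$$\mathbb EL(\hat\theta)-L^*\le\frac{4\kappa D^2}{T^2}+\frac{18(G+\nu)D}{\sqrt T}+72D\zeta.$$

*(b) Under (A4), let $L$ be $\mu$-strongly convex and let $0<\varepsilon\le\Delta/2$. Then $L(\hat\theta)-L^*\le\varepsilon$ with probability at least $0.9$ after*
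$$T=O\Big(\sqrt{\frac\kappa\mu}\,\ln\frac\Delta\varepsilon+\frac{G^2+\nu^2}{\mu\varepsilon}\Big)$$
*rounds, provided that $\zeta^2\le c_0\mu\varepsilon$ for a universal constant $c_0>0$.*

*(c) Let $L$ be $G$-Lipschitz, possibly non-smooth and non-convex, with $0<\Delta<\infty$. Suppose that for all $x,w$,*
$$L(x+w)-L(x)=\int_0^1\langle\nabla L(x+uw),w\rangle\,du.\tag{5}$$
*Then, for any $\delta,\varepsilon>0$, after $T=\lceil(G+\nu)^2/\varepsilon^2\rceil\,\lceil\Delta/(\delta\varepsilon)\rceil$ rounds,*
$$\mathbb E\|\nabla L(\hat\theta)\|_\delta\le7\varepsilon+24\zeta.$$

*Proof:* See Appendix E. ∎

Condition (5) is the regularity assumption of [22]. It holds, for example, for convex losses and for continuously differentiable losses. Apart from $\zeta$, the three bounds have the same order as those of the optimal attack-free methods that use one stochastic gradient per round [20]–[22].

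The term $\zeta$ grows with $T$, so a fixed validation set supports only a limited number of useful rounds. Under (A1)–(A3), no protocol avoids this.

**Theorem 4.** *Let*
$$k_o=\Big\lceil\frac{2\nu}{\sigma_o}\sqrt{\frac{D_o}{\lfloor\log_2R\rfloor}}\Big\rceil.$$
*Consider convex $3\nu$-Lipschitz losses with $\|\theta^*\|\le D$, in arbitrary dimension, with reports satisfying (A1) and hidden validation data satisfying (A2). Among all $T$-round protocols, which may use all reports and all of $\mathcal D_o$ in any way, the minimax expected excess risk is*
$$\Theta\Big(\frac{\nu D}{\sqrt{\min\{T,k_o\}}}\Big).$$
*If $k_o\ge2$, it is attained by running Ledger-SL for $\min\{T,k_o\}$ rounds.*

*Proof:* See Appendix F. ∎

**Remark 3 (Using Every Clean Cluster).** The AP may replace the $R$ reports by the averages of their $2^R-1$ nonempty subsets. If at least $h$ clusters are clean in every round and report independently, (A1) then holds with variance $\nu^2/h$. Theorem 3 applies with this variance and with $\ln R$ replaced by $R$ in $\zeta$, at the cost of enumerating the subsets.

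## V. Comparison of the Two Rules

Our comparison is analytical, and we report no simulations. Table I lists the leading terms for large $T$, with $\nu^2=\sigma^2/m$ and $\zeta$ negligible. In the Lipschitz rows, the Lipschitz constant of $L$ is $O(\nu)$.

**Table I: Worst-case error after $T$ rounds**

| Loss and error measure | Best loss-gated protocol | Ledger-SL |
|---|---|---|
| Smooth convex, excess risk | $\Theta\big((\kappa\sigma^2D^4/(mT))^{1/3}\big)$ | $O\big(\sigma D/\sqrt{mT}\big)$ |
| Smooth strongly convex, excess risk | $\Theta\big(\kappa\sigma^2/(\mu^2mT)\big)$ | $O\big(\sigma^2/(\mu mT)\big)$ |
| Lipschitz convex, excess risk | $\Omega\big(\sigma D/\sqrt m\big)$ | $O\big(\sigma D/\sqrt{mT}\big)$ |
| Lipschitz non-convex, Goldstein measure at small $\delta$ | $\Omega\big(\sigma/\sqrt m\big)$ | $O\big((\Delta\sigma^2/(\delta mT))^{1/3}\big)$ |

In the convex rows, $\zeta$ is negligible once $\zeta=O(\nu/\sqrt T)$. Writing $d_{\rm eff}=\sigma^2/\sigma_o^2$, this requires
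$$D_o\gtrsim mT\cdot\frac{T\ln R}{d_{\rm eff}}.$$
The validation set can therefore be much smaller than the $mT$ training samples when $T\ln R\ll d_{\rm eff}$.

In the problems of Theorem 1, $d_{\rm eff}=d$, and $d$ can be taken arbitrarily large. On those problems, selection by loss is slow even with infinite validation data. Ledger-SL attains the attack-free rate on them with a single validation sample once $d\gtrsim mT^2\ln R$.

## VI. Conclusion

Keeping the lowest-loss model allows an attacker to slow training by improving it. The convex rate falls from $T^{-1/2}$ to $T^{-1/3}$, the strongly convex rate loses a condition number, and non-smooth learning can stall. Selecting by accumulated gradient error removes these losses under the same requirement of one clean cluster per round. It remains open whether this is possible when the client-side model must stay hidden from the AP, or when each cluster takes many local steps between selections.

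## Appendix A: Useful Lemmas with Proofs

**Lemma 2.** *Let $u$ be uniform on $\{\pm b^{-1/2}\}^b$. Let $z=\rho\sqrt b\,u+n$, where $0<\rho\le1$ and $n\sim\mathcal N(0,I_b)$ is independent of $u$. Let $y\in\mathbb R^b$ be a function of $z$ and of randomness independent of $(u,n)$. Then*
$$\Pr\big[\langle u,y\rangle>4\rho\|y\|\big]\le2e^{-b\rho^2/2},\qquad \mathbb E\|\mathbb E[u\mid z]\|^2\le\rho^2(1+\rho^2).$$

*Proof:* Given $z$, the coordinates of $u$ are independent, with means $\bar u_i=b^{-1/2}\tanh(\rho z_i)$. Hence $\|\bar u\|\le\rho\|z\|/\sqrt b$. Since $\mathbb E\|z\|^2=b(1+\rho^2)$, the second claim follows.

By Gaussian concentration, $\|n\|\le2\sqrt b$ except with probability $e^{-b/2}$. On that event, $\|\bar u\|\le\rho(\rho+2)\le3\rho$. Given $z$ and $y$, Hoeffding's inequality shows that $\langle u-\bar u,y\rangle\le\rho\|y\|$ except with probability $e^{-b\rho^2/2}$. Combining these bounds proves the first claim. ∎

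**Lemma 3.** *Assume (A2) and (A3), and let $\xi^i=\hat g^i-\nabla L(\theta^i)$. There is a random variable $Z$ with $\mathbb EZ^2\le\zeta^2$ such that, for all rounds $i\le t$ in a common window,*
$$|\langle A_i\xi^i,S_t-S_{i-1}\rangle|\le Z\,\|A_i\|\,\|S_t-S_{i-1}\|.$$

*Proof:* Condition on all randomness other than $\mathcal D_o$. For each sequence in $[R]^T$, consider the run in which the AP is forced to make that sequence of selections. By (A3), the points $\theta^i$ and the vectors $A_i^{\mathsf T}(S_t-S_{i-1})$ of a forced run do not depend on $\mathcal D_o$.

For each forced run and each pair $i\le t$, let $Y$ be the component of the validation error at $\theta^i$ along the direction of $A_i^{\mathsf T}(S_t-S_{i-1})$. Set $Y=0$ if that vector vanishes. Let $Z$ be the largest $|Y|$ among these at most $T^2R^T$ variables. The actual run is one of the forced runs, so the stated inequality holds.

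By (A2), each $Y$ is sub-Gaussian with variance proxy $\omega=\sigma_o^2/D_o$, which implies $\mathbb Ee^{Y^2/(4\omega)}\le\sqrt2$. Jensen's inequality gives
$$\mathbb EZ^2\le4\omega\ln(\sqrt2\,T^2R^T)\le12\,\omega\,T\ln R,$$
where we used $\sqrt2\,T^2\le4^T\le R^{2T}$. ∎

**Lemma 4.** *For the maps (2) and every $u$ with $\|u\|\le D$,*
$$\sum_{t\le\tau}\alpha_t^2\|e^t\|^2\le\|S_\tau\|^2,\qquad\Big|\sum_{t\le\tau}\alpha_t\langle e^t,w^t-u\rangle\Big|\le\sqrt2\,D\|S_\tau\|.$$

*Proof:* Write $S_\tau=(S',S'',S''')$ according to (2). The first sum equals $\|S'''\|^2$. The second equals $DS''-\langle S',u\rangle$, whose absolute value is at most $D(|S''|+\|S'\|)\le\sqrt2D\|S_\tau\|$. ∎

## Appendix B: Proof of Theorem 1

*1) The Problem:* For $\alpha,\beta\in(0,\infty]$, not both infinite, define the Huber function
$$h_{\alpha,\beta}(y)=\max_{\|q\|\le\alpha}\Big\{\langle q,y\rangle-\frac{\|q\|^2}{2\beta}\Big\}.$$
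It is convex, $\alpha$-Lipschitz, and $\beta$-smooth. It depends only on $\|y\|$, with radial derivative $\min\{\alpha,\beta\|y\|\}$. It also satisfies $0\le h_{\alpha,\beta}(y)\le\min\{\alpha\|y\|,\beta\|y\|^2/2\}$.

Fix $\kappa\in(0,\infty]$, a finite $\mu\le\kappa/2$, and $\rho>0$ such that
$$\rho\le\frac1{16},\qquad\rho^2\le\frac{\kappa}{1024\,\mu T}.\tag{6}$$
Set $K=4T$, $c=\rho\sigma/\sqrt m$, and $a=c/\sqrt K$. Choose an integer
$$b\ge2\rho^{-2}\big(J+\ln(160RT^2)\big)$$
and let $d=Kb$. A model consists of $K$ blocks $\theta_j\in\mathbb R^b$.

Draw $u_1,\dots,u_K$ independently and uniformly from $\{\pm b^{-1/2}\}^b$. A sample has independent blocks $s_j\sim\mathcal N(au_j,(\sigma^2/d)I_b)$. For a parameter $\alpha\in\{a,\infty\}$, define
$$\ell(s;\theta)=\sum_{j=1}^K\big[h_{a/2,\kappa/2}(\theta_j)+h_{\alpha,\mu}(\theta_j)-\langle s_j,\theta_j\rangle\big].$$
This loss is convex and has gradient variance $\sigma^2$. Its mean is $L(\theta)=\sum_jf_j(\theta_j)$, where
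$$f_j(y)=h_{a/2,\kappa/2}(y)+h_{\alpha,\mu}(y)-a\langle u_j,y\rangle.$$
Each $f_j$ is coercive. It attains its minimum $-\gamma$ at $r^*u_j$, where $\gamma$ and $r^*$ do not depend on $j$ or $u_j$. Since $f_j(ru_j)\le-ar/2+\mu r^2/2$ for $r\ge0$,
$$\gamma\ge\frac{a^2}{8\mu}.\tag{7}$$

*2) The Attack:* In round $t$, the corrupted cluster proposes
$$\vartheta^{t+1}=(r^*u_1,\dots,r^*u_t,0,\dots,0),$$
whose loss is $-t\gamma$. Let $\vartheta^1=0$.

*3) Clean Proposals:* Fix a value of the record of notes, a round $t\le T+1$, and a clean cluster. Here round $T+1$ stands for the final output. Let $y$ be the proposal this cluster would make given those notes and the winners $\vartheta^1,\dots,\vartheta^t$. It is a function of $u_1,\dots,u_{t-1}$, random coins, and $m$ samples.

For $j\ge t$, these inputs depend on $u_j$ only through the sample mean $\bar s_j$. Indeed, the other blocks and the Gaussian residuals about $\bar s_j$ are independent of $(u_j,\bar s_j)$. Moreover,
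$$\frac{\sqrt{md}}{\sigma}\,\bar s_j=\rho\sqrt b\,u_j+n,\qquad n\sim\mathcal N(0,I_b),$$
so Lemma 2 applies.

We take a union bound over the $2^J$ records, the at most $2RT$ proposals, and the $4T$ blocks. Except with probability $2^J\cdot16RT^2e^{-b\rho^2/2}\le0.1$, all these proposals satisfy
$$\langle u_j,y_j\rangle\le4\rho\|y_j\|\quad\text{for every }j\ge t.\tag{8}$$
Assume from now on that (8) holds.

Since $4\rho a\le a/2$, we may take $q$ of norm $4\rho a$ and parallel to $y_j$ in the definition of $h_{a/2,\kappa/2}$. For $j\ge t$, this gives
$$f_j(y_j)\ge4\rho a\|y_j\|-\frac{16\rho^2a^2}{\kappa}-a\langle u_j,y_j\rangle\ge-\frac{16\rho^2a^2}{\kappa}.$$
By (6) and (7), $16K\rho^2a^2/\kappa\le a^2/(16\mu)\le\gamma/2$. Each of the first $t-1$ blocks contributes at least $-\gamma$. Therefore
$$L(y)\ge-\big(t-\tfrac12\big)\gamma.\tag{9}$$

*4) The Attacker Always Wins:* Suppose that the winners so far are $\vartheta^1,\dots,\vartheta^t$. The actual clean proposals are then among those considered above, whatever the notes are. By (9), they have larger loss than $\vartheta^{t+1}$, and so does the incumbent. By induction, $\theta^{t+1}=\vartheta^{t+1}$ for all $t\le T$.

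We have $L^*=-4T\gamma$. Applying (9) with $t=T+1$ gives
$$L(\hat\theta)-L^*\ge\big(3T-\tfrac12\big)\gamma\ge\frac{K\gamma}{2}\ge\frac{c^2}{16\mu}.\tag{10}$$
By averaging, some fixed choice of $u_1,\dots,u_K$ makes (8) and (10) hold with probability at least $0.9$.

*5) Parts (a) and (b):* Take $\alpha=\infty$ and $\kappa<\infty$. Then $L$ is $\mu$-strongly convex, and it is $\kappa$-smooth because $\kappa/2+\mu\le\kappa$.

For (b), choose $\rho^2=2^{-10}\min\{1,\kappa/(\mu T)\}$. This satisfies (6), and (10) is the stated bound.

For (a), choose
$$\mu=\frac1{16}\min\Big\{\Big(\frac{\kappa\sigma^2}{mTD^2}\Big)^{1/3},\ \frac{\sigma}{D\sqrt m},\ \kappa\Big\},\qquad\rho=\frac{\mu D\sqrt m}{\sigma}.$$
Then (6) holds and $c=\mu D$. The right side of (10) equals $\mu D^2/16$, which is the stated bound. Also, $f_j(y)\ge\mu\|y\|^2/2-a\|y\|$ gives $\Delta=K\gamma\le c^2/(2\mu)$. By strong convexity, the radius is at most $\sqrt{2\Delta/\mu}\le c/\mu=D$.

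*6) Part (c):* Take $\kappa=\infty$, $\alpha=a$, $\rho=1/16$, and $\mu=c/D$, so that $c=\sigma/(16\sqrt m)$. Then $L$ is $(5c/2)$-Lipschitz, $r^*=a/(2\mu)$, and $\|\theta^*\|=D/2$. The excess-risk bound is (10).

For stationarity, let $\|\theta'-\hat\theta\|\le D/60$ and let $g$ be any subgradient of $L$ at $\theta'$. Its $j$-th block is $g_j=q_j-au_j$, where
$$\|q_j\|\le a/2+\min\{a,\mu\|\theta'_j\|\},$$
and $q_j$ is a positive multiple of $\theta'_j$ when $\theta'_j\ne0$. In particular, $-\langle g_j,u_j\rangle\ge-a/2$ always holds.

Call a block $j>T$ *near* if $\|\theta'_j-\hat\theta_j\|\le a/(20\mu)$. We claim that near blocks satisfy $\langle q_j,u_j\rangle\le3a/4$. If $\|\theta'_j\|\le a/(4\mu)$, this follows from $\|q_j\|\le3a/4$. Otherwise, (8) gives
$$\langle u_j,\theta'_j\rangle\le\tfrac14\|\theta'_j\|+\tfrac54\|\theta'_j-\hat\theta_j\|\le\tfrac12\|\theta'_j\|,$$
and the claim follows from $\|q_j\|\le3a/2$. Thus $-\langle g_j,u_j\rangle\ge a/4$ on near blocks.

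There are $3K/4$ blocks with $j>T$. Since $a/\mu=D/\sqrt K$, at most $400K/3600<K/8$ of them are not near. Hence
$$-\sum_{j>T}\langle g_j,u_j\rangle\ge\frac{5K}{8}\cdot\frac a4-\frac K8\cdot\frac a2=\frac{3Ka}{32}.$$
This inequality is preserved under convex combinations of such subgradients. By Cauchy–Schwarz, every such combination has norm at least $3c/32\ge2^{-8}\sigma/\sqrt m$. ∎

## Appendix C: Proof of Theorem 2

Let $\Delta_t=\mathbb EL(\theta^t)-L^*$. The loss never increases, because the incumbent is a candidate. The winner is also no worse than the clean proposal. For $\lambda_t\le1/\kappa$, smoothness therefore gives
$$\Delta_{t+1}\le\Delta_t-\frac{\lambda_t}{2}\mathbb E\|\nabla L(\theta^t)\|^2+\frac{\kappa\lambda_t^2\nu^2}{2}.\tag{11}$$

For (a), take a constant rate $\lambda$. Convexity and the radius bound give $\|\nabla L(\theta^t)\|\ge(L(\theta^t)-L^*)/D$, so $\mathbb E\|\nabla L(\theta^t)\|^2\ge\Delta_t^2/D^2$.

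Suppose that $\Delta_{T+1}>\nu D\sqrt{2\kappa\lambda}$. Then the same holds for every earlier $\Delta_t$, and (11) yields $\Delta_{t+1}\le\Delta_t-\lambda\Delta_t^2/(4D^2)$. It follows that $1/\Delta_{t+1}\ge1/\Delta_t+\lambda/(4D^2)$. In every case, therefore,
$$\Delta_{T+1}\le\max\Big\{\frac{4D^2}{\lambda T},\ \nu D\sqrt{2\kappa\lambda}\Big\}.$$
The choice $\lambda=\min\{1/\kappa,\ (D^2/(\kappa\nu^2T^2))^{1/3}\}$ proves (a).

For (b), let $t_0=2\kappa/\mu$ and $\lambda_t=2/(\mu(t+t_0))$. Substituting $\|\nabla L\|^2\ge2\mu(L-L^*)$ into (11) gives
$$(t+t_0)^2\Delta_{t+1}\le(t+t_0-1)^2\Delta_t+\frac{2\kappa\nu^2}{\mu^2}.$$
Summing over $t\le T$ proves (b). ∎

## Appendix D: Proof of Lemma 1

Let $X_t=\sum_{i\le t}A_i\xi^i$, so that the AP's ledger after round $t$ is $S_t-X_t$. Let $e_\circ^t=v_{r_t}^t-\nabla L(\theta^t)$ be the error of the clean report. That report is a candidate in Step 4, so
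$$\|S_t-X_t\|^2\le\|S_{t-1}-X_t+A_te_\circ^t\|^2.\tag{12}$$

All these variables are square integrable. Indeed, $\|\xi^i\|$ is bounded by the largest validation error over finitely many forced runs, each with a finite second moment by (A2). Then (12) gives the claim for $S_t$ by induction.

The quantities $S_{t-1}$, $X_t$, and $A_t$ are determined before the clean report is drawn. By (A1), the cross term in (12) has mean zero, and
$$\mathbb E\|S_t-X_t\|^2\le\mathbb E\|S_{t-1}-X_t\|^2+\Gamma^2\nu^2.$$
When both sides are expanded, the term $\mathbb E\|X_t\|^2$ cancels. This is why the norm of the validation error does not enter. We obtain
$$\mathbb E\|S_t\|^2-\mathbb E\|S_{t-1}\|^2\le\Gamma^2\nu^2+2\,\mathbb E\langle X_t,S_t-S_{t-1}\rangle.$$
Summing over rounds and exchanging the order of summation gives
$$\mathbb E\|S_t\|^2\le t\,\Gamma^2\nu^2+2\sum_{i\le t}\mathbb E\langle A_i\xi^i,S_t-S_{i-1}\rangle.$$

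Let $B=\max_{t\le\tau}(\mathbb E\|S_t\|^2)^{1/2}$. By Lemma 3 and Cauchy–Schwarz, each expectation in the last sum is at most $2\Gamma\zeta B$. Therefore
$$B^2\le\tau\Gamma^2\nu^2+4\tau\Gamma\zeta B,$$
which implies $B\le\Gamma(\nu\sqrt\tau+4\zeta\tau)$. ∎

## Appendix E: Proof of Theorem 3

Write $p^t=w^{t+1}-w^t$. For $\|u\|\le D$, the optimality condition of the projection (1) gives
$$2\lambda\alpha_t\langle v^t,w^{t+1}-u\rangle\le\|w^t-u\|^2-\|w^{t+1}-u\|^2-\|p^t\|^2.\tag{13}$$

*1) Part (a):* Run (3) on a window of $\tau$ rounds with $\lambda\le1/(4\kappa)$, and write $g^t=\nabla L(\theta^t)$. We have $\bar\theta^t-\theta^t=(t/\Lambda_t)p^t$ and $t^2\le2\Lambda_t$. Applying (A4) and then convexity,
$$\begin{aligned}\Lambda_tL(\bar\theta^t)&\le\Lambda_t\big[L(\theta^t)+\langle g^t,\bar\theta^t-\theta^t\rangle\big]+\kappa\|p^t\|^2+tG\|p^t\|\\&\le\Lambda_{t-1}L(\bar\theta^{t-1})+tL^*+t\langle g^t,w^{t+1}-\theta^*\rangle+\kappa\|p^t\|^2+tG\|p^t\|.\end{aligned}$$
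Since $g^t=v^t-e^t$,
$$\langle g^t,w^{t+1}-\theta^*\rangle=\langle v^t,w^{t+1}-\theta^*\rangle-\langle e^t,p^t\rangle-\langle e^t,w^t-\theta^*\rangle.$$
Apply (13) with $u=\theta^*$. The terms involving $p^t$ then sum to at most
$$t(G+\|e^t\|)\|p^t\|-\frac{\|p^t\|^2}{4\lambda}\le2\lambda t^2(G^2+\|e^t\|^2).$$
Summing over $t$ and applying Lemma 4 gives, on every run,
$$\Lambda_\tau\big(L(\bar\theta^\tau)-L^*\big)\le\frac{D^2}{2\lambda}+2\lambda\big(\tau^3G^2+\|S_\tau\|^2\big)+\sqrt2D\|S_\tau\|.\tag{14}$$

For a parameter $\bar\nu>0$, choose
$$\lambda=\min\Big\{\frac1{4\kappa},\ \frac{D}{(G+\bar\nu)\tau^{3/2}}\Big\}.$$
If $\|S_\tau\|^2\le3\tau^3\bar\nu^2$, then (14) and $\Lambda_\tau\ge\tau^2/2$ yield
$$L(\bar\theta^\tau)-L^*\le\frac{4\kappa D^2}{\tau^2}+\frac{18(G+\bar\nu)D}{\sqrt\tau}.\tag{15}$$
If the bound on $\|S_\tau\|^2$ holds in expectation, so does (15). Lemma 1 with $\Gamma=\sqrt3\,\tau$ provides that bound for $\bar\nu=\nu+4\zeta\sqrt\tau$. Taking $\tau=T$ proves (a).

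*2) Part (b):* We restart the method, as in [21]. Use windows indexed by $j=\lceil\log_2(\Delta/\varepsilon)\rceil-1,\dots,0$, in that order. Each window translates the origin to the output of the previous one. Set
$$\varepsilon_j=2^j\varepsilon,\qquad D_j^2=\frac{4\varepsilon_j}{\mu},\qquad\beta_j=\frac{2^{-j/2}}{40}.$$
For a large universal constant $C$, also set
$$\tau_j=\Big\lceil C\Big(\sqrt{\frac\kappa\mu}+\frac{G^2+\nu^2/\beta_j}{\mu\varepsilon_j}\Big)\Big\rceil,\qquad\bar\nu_j=\frac{\nu+4\zeta\sqrt{\tau_j}}{\sqrt{\beta_j}}.$$

By Lemma 1 and Markov's inequality, window $j$ satisfies $\|S_{\tau_j}\|^2\le3\tau_j^3\bar\nu_j^2$ except with probability $\beta_j$. Since $\sum_j\beta_j<0.1$, all windows do so with probability at least $0.9$.

On this event, suppose that window $j$ starts with excess risk at most $2\varepsilon_j$, as the first window does. By strong convexity, $\theta^*$ lies within $D_j$ of its starting point. By (15), its final excess risk is at most
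$$\frac{4\kappa D_j^2}{\tau_j^2}+\frac{18D_j(G+\nu/\sqrt{\beta_j})}{\sqrt{\tau_j}}+\frac{72D_j\zeta}{\sqrt{\beta_j}}.$$
The first two terms are each at most $\varepsilon_j/3$ for large $C$. So is the third for small $c_0$, because $\beta_j\varepsilon_j\ge\varepsilon/40$. By induction, the final excess risk is at most $\varepsilon$. Strong convexity and (A4) force $\kappa\ge\mu$, so summing the $\tau_j$ gives the stated number of rounds.

*3) Part (c):* Run (4) for $n=\lceil\Delta/(\delta\varepsilon)\rceil$ windows of length $\tau=\lceil(G+\nu)^2/\varepsilon^2\rceil$. Set
$$D=\frac\delta\tau,\qquad\bar\nu=\nu+4\zeta\sqrt\tau,\qquad\lambda=\frac{D}{(G+\bar\nu)\sqrt\tau}.$$

Fix a window and let $\bar g=\tau^{-1}\sum_tg^t$. Choose $u$ with $\|u\|=D$ and $\langle\bar g,u\rangle=-D\|\bar g\|$. From (13) and Young's inequality,
$$\sum_t\langle v^t,w^t-u\rangle\le\frac{D^2}{2\lambda}+\frac\lambda2\sum_t\|v^t\|^2.$$
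Using $\|v^t\|^2\le2G^2+2\|e^t\|^2$ and Lemma 4, we obtain
$$\sum_t\langle g^t,w^t\rangle+\delta\|\bar g\|\le\frac{D^2}{2\lambda}+\lambda\big(\tau G^2+\|S_\tau\|^2\big)+\sqrt2D\|S_\tau\|.$$
Lemma 1 with $\Gamma=\sqrt3$ gives $\mathbb E\|S_\tau\|^2\le3\tau\bar\nu^2$. The right side therefore has expectation at most $6\delta(G+\bar\nu)/\sqrt\tau$.

By (5) and the independence of $U_t$, we have $\mathbb E\langle g^t,w^t\rangle=\mathbb E[L(x^t)-L(x^{t-1})]$. Over all windows, these terms telescope to at least $-\Delta$. For a uniformly random window, it follows that
$$\mathbb E\|\bar g\|\le\frac{\Delta}{\delta n}+\frac{6(G+\nu)}{\sqrt\tau}+24\zeta\le7\varepsilon+24\zeta.$$
Every query point of a window lies within $\tau D=\delta$ of its starting point. Hence $\|\nabla L(\hat\theta)\|_\delta\le\|\bar g\|$, which proves (c). ∎

## Appendix F: Proof of Theorem 4

*1) Upper Bound:* If $k_o=1$, the output $0$ has excess risk at most $3\nu D$. Otherwise, the definition of $k_o$ gives $\sigma_o\sqrt{\ln R/D_o}=O(\nu/k_o)$. A run of $T'=\min\{T,k_o\}$ rounds then has
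$$\zeta=O(\nu\sqrt{T'}/k_o)=O(\nu/\sqrt{T'}).$$
Theorem 3(a) with $\kappa=0$ and $G=6\nu$ gives excess risk $O(\nu D/\sqrt{T'})$.

*2) Lower Bound:* Take $k$ blocks of dimension $b$. Draw $u_1,\dots,u_k$ independently and uniformly from $\{\pm b^{-1/2}\}^b$. Let $z=(\nu/k)(u_1,\dots,u_k)$ and $c=\|z\|=\nu/\sqrt k$. Define
$$\psi(\theta)=2c\max\{\|\theta\|-D,0\},\qquad\ell(s;\theta)=\psi(\theta)-\langle s,\theta\rangle,\qquad s\sim\mathcal N(z,\sigma_o^2I).$$
Then (A2) holds, and $L$ is convex and $3\nu$-Lipschitz. Its minimum is $L^*=-cD$, attained at $Dz/c$.

A clean cluster draws $j\in[k]$ uniformly. It reports $\nabla\psi(\theta)$ minus the vector that equals $\nu u_j$ on block $j$ and zero elsewhere. This satisfies (A1).

The validation data on each block are equivalent to the observation in Lemma 2 with $\rho=\nu\sqrt{D_o}/(k\sigma_o\sqrt b)$. We use two choices of parameters, both with $\rho\le1/2$.

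- **First choice.** Let $k=2T$ and take $b$ large. All clusters but one are corrupted and report zero. The reports reveal at most half of the blocks, and the set of revealed blocks is independent of $u_1,\dots,u_k$ and $\mathcal D_o$.
- **Second choice.** Let $k=k_o$ and $b=\lfloor\log_2R\rfloor$. In each round, the adversary leaves clean a uniformly random one of the first $2^b$ clusters. After seeing its report, it assigns the other $2^b-1$ sign patterns on the same block to the rest of these clusters, in uniformly random order. Any further clusters report zero. The reported patterns form a uniformly random ordering of all patterns, so they reveal nothing about $u_1,\dots,u_k$.

In both cases, the protocol knows at least half of the blocks only through $\mathcal D_o$. Let $\bar z$ be the conditional mean of $z$ given everything the protocol sees. Since $\rho^2(1+\rho^2)\le5/16$, Lemma 2 gives
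$$\mathbb E\|\bar z\|^2\le c^2\Big(\frac12+\frac12\cdot\frac5{16}\Big)=\frac{21}{32}c^2.$$
Projection onto the ball does not increase $L$, so $L(\hat\theta)\ge-\langle z,\Pi_D\hat\theta\rangle$. Therefore
$$\mathbb EL(\hat\theta)-L^*\ge cD-D\,\mathbb E\|\bar z\|\ge cD\Big(1-\sqrt{21/32}\Big)\ge\frac{\nu D}{6\sqrt k}.$$
Some fixed choice of $u_1,\dots,u_k$ has at least this expected excess risk. Taking the smaller of $k=2T$ and $k=k_o$ completes the proof. ∎

## References

[1] S. Park, T. Q. S. Quek, and H. Seo, "Pigeon-SL: Robust split learning framework for edge intelligence under malicious clients," arXiv:2508.02235, 2025.

[2] O. Gupta and R. Raskar, "Distributed learning of deep neural network over multiple agents," *J. Netw. Comput. Appl.*, 2018.

[3] C. Thapa, M. A. P. Chamikara, S. Camtepe, and L. Sun, "SplitFed: When federated learning meets split learning," in *Proc. AAAI*, 2022.

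[4] C. Xie, O. Koyejo, and I. Gupta, "Zeno: Distributed stochastic gradient descent with suspicion-based fault-tolerance," in *Proc. ICML*, 2019.

[5] X. Cao, M. Fang, J. Liu, and N. Z. Gong, "FLTrust: Byzantine-robust federated learning via trust bootstrapping," in *Proc. NDSS*, 2021.

[6] J. Regatti, H. Chen, and A. Gupta, "ByGARS: Byzantine SGD with arbitrary number of attackers," arXiv:2006.13421, 2020.

[7] G. Molodtsov *et al.*, "Bant: Byzantine antidote via trial function and trust scores," arXiv:2505.07614, 2025.

[8] D. Alistarh, Z. Allen-Zhu, and J. Li, "Byzantine stochastic gradient descent," in *Proc. NeurIPS*, 2018.

[9] S. P. Karimireddy, L. He, and M. Jaggi, "Learning from history for Byzantine robust optimization," in *Proc. ICML*, 2021.

[10] R. Dorfman, N. Yehya, and K. Y. Levy, "Dynamic Byzantine-robust learning: Adapting to switching Byzantine workers," in *Proc. ICML*, 2024.

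[11] U. Feige and J. Kilian, "Heuristics for semirandom graph problems," *J. Comput. Syst. Sci.*, 2001.

[12] A. Moitra, W. Perry, and A. S. Wein, "How robust are reconstruction thresholds for community detection?" in *Proc. STOC*, 2016.

[13] K. G. Larsen, C. Pabbaraju, and A. Shetty, "Learning with monotone adversarial corruptions," arXiv:2601.02193, 2026.

[14] V. Feldman, "A complete characterization of statistical query learning with applications to evolvability," arXiv:1002.3183, 2010.

[15] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific J. Math.*, 1956.

[16] M. Welling, "Herding dynamical weights to learn," in *Proc. ICML*, 2009.

[17] Y. Lu, W. Guo, and C. De Sa, "GraB: Finding provably better data permutations than random reshuffling," in *Proc. NeurIPS*, 2022.

[18] A. Blum and M. Hardt, "The Ladder: A reliable leaderboard for machine learning competitions," in *Proc. ICML*, 2015.

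[19] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth, "Generalization in adaptive data analysis and holdout reuse," in *Proc. NeurIPS*, 2015.

[20] G. Lan, "An optimal method for stochastic composite optimization," *Math. Program.*, 2012.

[21] S. Ghadimi and G. Lan, "Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization, II: Shrinking procedures and optimal algorithms," *SIAM J. Optim.*, 2013.

[22] A. Cutkosky, H. Mehta, and F. Orabona, "Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion," in *Proc. ICML*, 2023.

[23] F. Bach and E. Moulines, "Non-asymptotic analysis of stochastic approximation algorithms for machine learning," in *Proc. NeurIPS*, 2011.

[24] H. Karimi, J. Nutini, and M. Schmidt, "Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition," in *Proc. ECML-PKDD*, 2016.

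[25] M. Charikar, J. Steinhardt, and G. Valiant, "Learning from untrusted data," in *Proc. STOC*, 2017.
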